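# Learning to Bid with a Limited Last Look in Adversarial First-price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated first-price auctions with adversarial values and competing bids, Han, Zhou, Flores, Ordentlich and Weissman showed that the minimax regret is $\widetilde\Theta(\sqrt T)$ against Lipschitz bidding policies and linear against monotone ones. We ask how far these rates improve if, before each bid, the bidder may ask one question with $k$ possible answers about the highest other bid. Equivalently, she submits $k$ bids and pays the lowest one that wins, while the oracle still submits one.

Against Lipschitz policies we prove a lower bound of $\Omega(T^{1/2^k})$, and we match it up to a $\log^{3/2}T$ factor for every fixed $k$. Thus each extra bid halves the exponent: one yes/no question per auction gives regret $\widetilde\Theta(T^{1/4})$, and no fixed number of questions gives subpolynomial regret. Monotone policies follow a different law. A second bid lowers the regret from linear to $\widetilde\Theta(\sqrt T)$, a third leaves the exponent unchanged, and in general the exponent is of order $1/k$.

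## 1 Introduction

Most display advertising is now sold through first-price auctions, in which the winner pays her own bid. A bidder would like to bid just above the highest other bid (HOB), but she learns the HOB only after the auction. A participant who sees it beforehand is said to have a *last look*, and removing this advantage was one of the reasons given for the move to first-price auctions [HZF+20].

For a bidder with no last look, Han et al. [HZF+20] determined what can be learned when values and HOBs are arbitrary. Over $T$ auctions, the minimax regret against the best Lipschitz map from values to bids is $\widetilde\Theta(\sqrt T)$. Against the best monotone map it is $\Theta(T)$. At the other extreme, a bidder with a complete last look pays exactly the HOB and has no regret against any oracle.

Between these extremes lies a bidder who may raise a losing bid once, or who may ask whether a proposed price would win. In prediction with finitely many experts, one such comparison per round makes the regret independent of $T$ [BGI+23]. This suggests two questions. Does a small amount of last look also remove the $\sqrt T$ regret against Lipschitz policies? And does the impossibility result for monotone policies survive it?

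### 1.1 Our Contributions

We measure the last look by the number $k$ of answers the bidder can receive. The case $k=1$ is the model of [HZF+20]. The table gives the minimax regret for fixed $k$, up to logarithmic factors.

| Oracle | $k=1$ [HZF+20] | $k=2$ | $k=3$ | general $k$ |
|---|---|---|---|---|
| Lipschitz | $T^{1/2}$ | $T^{1/4}$ | $T^{1/8}$ | $T^{1/2^k}$ |
| Monotone | $T$ | $T^{1/2}$ | $T^{1/2}$ | between $T^{1/k}$ and $T^{6/k}$ |

First, we construct an instance with regret $\Omega(T^{1/2^k})$ against Lipschitz policies (Theorem 1). Its values are known in advance, and its HOBs are iid from a known distribution. They are usually zero, with rare spikes whose heights grow by repeated squaring.

Second, we show that this exponent is exact (Theorem 2). The proof is a black-box reduction in which one extra bid shortens the effective horizon from $T$ to $\sqrt{T\log T}$ (Theorem 5).

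Third, we show that the impossibility result for monotone policies holds only for $k=1$. These policies nevertheless remain much harder than Lipschitz ones, since their exponent decays like $1/k$ instead of $2^{-k}$ (Theorems 3 and 4).

### 1.2 Related Prior Work

The closest work is [HZF+20]. We use its main theorem as the base of our induction. Our two-bid policy for monotone oracles uses its chaining with good experts, which builds on [CGGG17], and our monotone lower bound extends its binary-search sequence of values. Zhang et al. [ZHZ+22] study the same auctions with externally supplied predictions of the HOB. Their gains depend on the accuracy of those predictions, whereas our bounds hold for every sequence.

Playing the best of $k$ actions against a single-action benchmark was studied by Falck and Orton [FO22] and by Bhaskara et al. [BGI+23]. Our protocol is theirs, applied to auctions. With $K$ experts, the former obtain regret $O(T^{1/(k+1)}(\log K)^{k/(k+1)})$, and the latter obtain $O(\log K)$ with $k=2$. An $\varepsilon$-net of Lipschitz policies has $\log K\asymp1/\varepsilon$ and approximation error $T\varepsilon$, so neither bound goes below $\sqrt T$ here. We know of no earlier upper bound below $\sqrt T$, and no earlier polynomial lower bound, for these auctions with $k\ge2$.

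List prediction has also been studied in online classification [MSTY23]. Hanneke et al. [HMST25] observed that monotone functions with $k+1$ labels are online learnable with lists of size $k\ge2$. Our Lemma 7 rests on the same phenomenon, and it indexes experts by update times as in [BPS09].

The reduction uses minimax duality for regret [AABR09] and an adaptive partition in the style of contextual zooming [Sli14]. The new step is to show that, with a second bid, the cells far from the oracle's policy cost nothing.

### 1.3 Notation

We write $x_+=\max\{x,0\}$, $[T]=\{1,\dots,T\}$, and $\mathbb 1(\cdot)$ for an indicator. The smallest multiple of $\varepsilon$ that is at least $y$ is $\lceil y\rceil_\varepsilon$. Dyadic intervals are closed on the left and open on the right, and $|I|$ is the length of $I$. The letter $C$ denotes absolute constants that may change from line to line, and subscripts show any dependence on parameters. Tildes hide polylogarithmic factors. We assume $T\ge2$.

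### 1.4 Organization

Section 2 gives the model and the results. Sections 3 and 4 develop the lower and upper bounds for Lipschitz oracles. Section 5 treats monotone oracles and open questions. The appendices contain the proofs.

## 2 Problem Formulation

A sequence of values and HOBs $(v_t,m_t)_{t\in[T]}$ in $[0,1]^2$ is fixed in advance. A single bid $b$ earns $r(b;v,m)=(v-b)\mathbb 1(b\ge m)$. In round $t$ the bidder sees $v_t$, chooses a list $B_t\subset[0,1]$ of at most $k$ bids, and then sees $m_t$. Bids above the value are discarded and the lowest winning bid counts, so a list earns
$$r(B;v,m)=\max\big(\{0\}\cup\{r(b;v,m):b\in B\}\big).$$
A *$k$-bid policy* specifies the law of $B_t$ as a function of $v_t$ and $(v_s,m_s)_{s<t}$. Since the sequence is fixed, dependence on earlier random choices would not change the achievable expected rewards.

This protocol is equivalent to asking one question about $m_t$ with $k$ possible answers and then bidding once. The bids that would follow the different answers form a list that earns at least as much. Conversely, the bidder can ask which element of her list is best.

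For a class $\mathcal F$ of maps $[0,1]\to[0,1]$, the minimax regret is
$$\inf_{k\text{-bid policies}}\ \sup_{(v_t,m_t)}\ \Big(\sup_{f\in\mathcal F}\sum_{t=1}^T r(f(v_t);v_t,m_t)-\mathbb E\sum_{t=1}^T r(B_t;v_t,m_t)\Big).$$
We denote it by $R_k^{\rm Lip}(T)$ for the $1$-Lipschitz maps and by $R_k^{\rm Mono}(T)$ for the nondecreasing maps.

### 2.1 Main Results

The first theorem limits what any $k$-valued last look can achieve.

**Theorem 1.** *For every $k\ge1$ and $T\ge4^{2^k}$,*
$$R_k^{\rm Lip}(T)\ge \frac{T^{1/2^k}}{192}.$$

In particular, polylogarithmic regret requires $k\ge(1-o(1))\log_2\log T$. The next theorem shows that the exponent is exact.

**Theorem 2.** *For every $k\ge1$,*
$$R_k^{\rm Lip}(T)\le C_k\,T^{1/2^k}\log^{3/2}T.$$

For monotone oracles we have the following bounds.

**Theorem 3.** *Let $n\ge1$ be an integer. If $k\le n+\lfloor\log_2n\rfloor$ and $T\ge(12n)^n$, then*
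$$R_k^{\rm Mono}(T)\ge \frac{T^{1/n}}{1728\,n}.$$

**Theorem 4.** *We have $R_2^{\rm Mono}(T)\le C\sqrt T\log^{3/2}T$. Moreover, $R_k^{\rm Mono}(T)\le Ck\,T^{6/k}\log T$ for every $k$.*

Taking $n=2$ in Theorem 3 shows that the regret is $\widetilde\Theta(\sqrt T)$ for both $k=2$ and $k=3$. Taking $n=k$ gives the general lower bound in the table.

## 3 A Hierarchy of Spikes

Call $(v-m)_+$ minus the reward the *shortfall* of a round. Regret is then the bidder's total shortfall minus the oracle's. The bidder's shortfall is controlled by a pigeonhole argument.

**Lemma 1.** *Let $[a_j,a_j+\delta_j)$ be at least $k+1$ disjoint subintervals of $[0,v]$. Suppose that $m\le v$ almost surely and $\mathbb P(m=a_j)\ge\lambda/\delta_j$ for all $j$. Then every list of at most $k$ bids has expected shortfall at least $\lambda$.*

The difficulty is to keep the oracle's shortfall smaller than this. Suppose the values are evenly spaced and the HOB is usually zero. To win at a spike of height $d$, a Lipschitz oracle overpays by about $d$ on about $Td$ neighboring values, at a cost of about $Td^2$. A bidder whose next bid above $d$ is $d'$ pays about $d'$. Successive heights should therefore satisfy $d'\approx Td^2$, so that $Td$ is squared at each step. The next lemma gives such a distribution.

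**Lemma 2.** *Let $i\ge0$ be an integer and $4\le\tau\le T^{1/2^i}$. There exist $0=d_0<\dots<d_{i+1}\le1/32$, a number $\lambda\in[\frac{\tau}{96T},\frac{\tau}{32T}]$, and a random variable $\xi$ on $\{d_0,\dots,d_i\}$ such that*
$$\mathbb P(\xi=d_j)=\frac{\lambda}{d_{j+1}-d_j},\qquad \mathbb E\,\xi^2\le\frac{\lambda}{4T}.$$

Theorem 1 follows by taking the HOBs to be independent copies of $\xi$ (Appendix B.1).

## 4 A Reduction from $k+1$ Bids to $k$ Bids

### 4.1 The Surplus Game

It is convenient to describe a bid by the surplus that it asks for. In the *surplus game*, the bidder sees $x_t\in[0,1]$, chooses a list $B_t\subset[0,\infty)$ of size at most $k$, and then sees $\mu_t\in[0,1]$. The rewards are
$$\rho(s,\mu)=s\,\mathbb 1(s\le\mu),\qquad \rho(B,\mu)=\max_{s\in B\cup\{0\}}\rho(s,\mu).$$
The oracle plays $g(x_t)$, where $g$ ranges over the class $\mathcal G$ of nondecreasing $1$-Lipschitz maps $[0,1]\to[0,1]$. Let $V_k(T)$ be the minimax regret of this game.

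**Lemma 3.** $\tfrac12V_k(T)\le R_k^{\rm Lip}(T)\le2V_k(T)$.

Theorem 2 follows by iterating the next result.

**Theorem 5.** *Let $k\ge1$, $\alpha\in(0,1]$ and $A\ge1$. If $V_k(n)<An^\alpha$ for all $n\in[T]$, then*
$$V_{k+1}(T)\le C_\alpha A\,(T\log T)^{\alpha/2}.$$

The rest of this section sets up its proof.

### 4.2 Importance of a Second Bid

Let $N$ be the power of two with $T\le N<2T$, and let $\Gamma=\{0,1/N,\dots,1-1/N\}$. The bidder may round $x_t$ and $\mu_t$ down to $\Gamma$, which can only underestimate her reward. On the rounded sequence, the oracle $(g-1/N)_+$ earns at least the original reward of $g$ minus $2/N$ per round. Rounding therefore costs at most $2$ in total.

On rounded sequences the bidder loses nothing by using lists in $\Gamma$, so the game is finite. The minimax theorem gives
$$V_{k+1}(T)\le2+\max_{\mathbb P}\ \mathbb E\,\sup_{g\in\mathcal G}\sum_{t=1}^T\big(\rho(g(x_t),\mu_t)-W_t^*\big),\qquad W_t^*=\max_{|B|\le k+1}\mathbb E_t\,\rho(B,\mu_t).\tag{1}$$
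Here $\mathbb P$ ranges over laws of rounded sequences, and $\mathbb E_t$ conditions on $x_t$ and $(x_s,\mu_s)_{s<t}$. We fix $\mathbb P$ from now on.

Let $F_t(s)=\mathbb P_t(\mu_t\ge s)$, and let $z_t\in\Gamma\setminus\{0\}$ maximize $sF_t(s)$. Thus $z_t$ is a best single action, with expected reward $W_t=z_tF_t(z_t)$, and
$$sF_t(s)\le W_t\le W_t^*\qquad\text{for all }s\ge0.\tag{2}$$
Actions far from $z_t$ may be exactly as good as $z_t$. A list of two or more actions, however, gains over each of them in proportion to its relative distance from $z_t$.

**Lemma 4.** *For every $y\ge0$,*
$$\Delta_t(y):=W_t^*-yF_t(y)\ \ge\ W_t\,\frac{|y-z_t|}{\max\{y,z_t\}}.$$

This advantage will pay for the rounds in which the oracle is far from $z_t$. In the remaining rounds, one bid secures most of the oracle's surplus, and the other $k$ bids play a rescaled game.

### 4.3 A Quadtree of Subgames

A *square* is a product $S=I\times[a,a+h)$ of two dyadic intervals of the same length $h$ such that
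$$I\subset[0,1),\qquad [a,a+h)\subset[\omega,2\omega),\qquad h\le\omega/16$$
for some *scale* $\omega\in\{1/2,1/4,\dots,1/N\}$. The squares with $h=\omega/16$ are *roots*, and they partition $[0,1)\times[1/N,1)$. Each square has four children of side $h/2$. The *window* and *capacity* of $S$ are
$$[\ell_S,u_S]=[a-5h,\,a+6h]\subset[\omega/2,\,3\omega],\qquad n_S=\Lambda\omega/h.$$
Here $\Lambda=\lceil C_0\log T\rceil$, where $C_0$ is a large absolute constant. The window of a child lies inside that of its parent.

Round $t$ starts at the root containing $(x_t,z_t)$. While the current square is full, it moves to the child containing this point. It *visits* every square on this path and is *assigned* to the last one, say $S$. It is a *hit* of $S$ if $\mu_t\ge\ell_S$. A square becomes *full* after $n_S$ hits.

Each square $S$ runs its own $k$-bid policy, with horizon $\min\{n_S,T\}$ and regret at most $An_S^\alpha$. We may assume that the lists of this policy lie in $[0,1]$. Its history consists of the earlier hits of $S$, rescaled as
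$$x'=\frac{x-\min I}{11h},\qquad \mu'=\min\Big\{1,\frac{\mu-\ell_S}{11h}\Big\}.$$
If round $t$ is assigned to $S$ and this policy proposes $B'$ at $x_t'$, the *reference list* is
$$\{\ell_S\}\cup\{\ell_S+11hs:s\in B'\}.$$
Let $\phi_t$ be its reward, averaged over the randomness of $B'$ only.

For $g\in\mathcal G$, write $y_t=g(x_t)$. Call $S$ *covered* if $g(I)\subset[\ell_S,u_S]$, and *far* if $g(I)$ avoids $(a-h,a+2h)$.

**Lemma 5.** *The reference rewards have the following properties.*

1. *$\mathbb E_t\phi_t\le W_t^*$.*
2. *If $t$ visits $S$, then $\ell_S\mathbb 1(\mu_t\ge z_t)\le\phi_t\le u_S\mathbb 1(\mu_t\ge\ell_S)$.*
3. *If $S$ is covered, then $\sum_{t\text{ assigned to }S}(\rho(y_t,\mu_t)-\phi_t)\le11hAn_S^\alpha$.*

We use $\phi_t$ to center the oracle's reward. Define
$$X_t(g)=\rho(y_t,\mu_t)-W_t^*-(\phi_t-\mathbb E_t\phi_t).$$
The last term has mean zero and does not depend on $g$. Hence the expectation in (1) equals $\mathbb E\sup_g\sum_tX_t(g)$. The next lemma is the main step.

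**Lemma 6.** *With probability at least $1-1/T$, the following hold for all $g\in\mathcal G$.*

1. *If $S$ is covered, far, and full at the end of the game, then $\sum_{t\text{ visits }S}X_t(g)\le0$.*
2. *The sum of $X_t(g)$ over all rounds whose root is not covered is at most $C\log^2T$.*

To see where the halved exponent comes from, take $\omega\approx1$ and ignore logarithms. Lemma 6 leaves only squares along the graph of $g$. There are about $\min\{1/h,Th\}$ relevant squares of side $h$, and each costs $h\cdot h^{-\alpha}$. The product is largest at $h=T^{-1/2}$, where it equals $T^{\alpha/2}$. Appendix B.4 carries out this count.

## 5 Further Discussions

### 5.1 Monotone Oracles

The linear lower bound of [HZF+20] keeps each new value at a jump of the oracle's policy, so that the bidder cannot tell which side of the jump she is on. Two bids can cover both sides.

To make this precise, let $1/\varepsilon$ be an integer. An *$\varepsilon$-sketch* is a map $\sigma:\{0,\varepsilon,\dots,1\}\to[T]\cup\{\infty\}$. At time $t$ it proposes the list $P_t(\sigma)$ consisting of whichever of the following bids exist:
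$$\max\{c:\sigma(c)\le t,\ v_{\sigma(c)}\le v_t\},\qquad \min\{c:\sigma(c)\le t,\ v_{\sigma(c)}\ge v_t\}.$$
There are $(T+1)^{1/\varepsilon+1}$ sketches, and each is an expert that the bidder can follow. For a nondecreasing $f$, let $\sigma_f^\varepsilon(c)$ be the first $t$ with $\lceil f(v_t)\rceil_\varepsilon=c$, or $\infty$ if there is none.

**Lemma 7.** *For every nondecreasing $f$ and every $t$, we have $\lceil f(v_t)\rceil_\varepsilon\in P_t(\sigma_f^\varepsilon)$.*

Both bounds of Theorem 4 come from aggregating sketches at several resolutions.

The lower bound exploits an asymmetry between the two sides of a jump. Below the jump, the oracle can raise its bid permanently without paying more in earlier rounds, which permits $n$ geometrically spaced HOB levels. Above the jump, a raise is charged to earlier rounds, as in Section 3, which permits $\lfloor\log_2n\rfloor+1$ levels. The bidder needs one bid for each level, and this gives the condition in Theorem 3.

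### 5.2 Open Questions

Theorem 2 uses the minimax theorem, so we do not obtain a fast policy comparable to the SEW policy of [HZF+20]. The logarithmic factors are not determined. For monotone oracles with $k\ge4$, we know the exponent only within a constant factor, and we conjecture that the best exponent given by Theorem 3 is exact.

## Appendix A: Auxiliary Lemmas

**Lemma 8** ([HZF+20, Theorems 1 and 3]).

1. *$R_1^{\rm Lip}(T)\le C\sqrt T\log T$.*
2. *Consider $K\ge2$ experts with rewards in $[0,1]$ and full feedback. Suppose one expert is $\Delta$-good, meaning that in every round its reward is at least that of every other expert minus $\Delta$. Then exponential weighting, tuned with $\Delta$, has regret at most $C(\sqrt{T\Delta\log K}+\log T\log K)$.*

We also use a standard inequality of Freedman type.

**Lemma 9.** *Let $(Y_t)$ be adapted with $|Y_t|\le b$, and let $\mathbb E_t$ denote expectation conditional on the information available before $Y_t$. For $\eta,\delta\in(0,1]$, with probability at least $1-\delta$,*
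$$\sum_{t\le T}(Y_t-\mathbb E_tY_t)\le\eta\sum_{t\le T}\mathbb E_t|Y_t|+\frac b\eta\log\frac1\delta.$$

*Proof.* Put $\theta=\eta/b$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb E_te^{\theta Y_t}\le\exp(\theta\mathbb E_tY_t+\theta\eta\mathbb E_t|Y_t|)$. Apply Markov's inequality to the resulting supermartingale. ∎

## Appendix B: Deferred Proofs

### B.1 Proofs of Lemmas 1 and 2 and Theorem 1

*Lemma 1.* The list misses some interval $[a_j,a_j+\delta_j)$. When $m=a_j$, its reward is at most $v-a_j-\delta_j$, so its shortfall is at least $\delta_j$. The shortfall is never negative. ∎

*Lemma 2.* Set $d_j=2^{-j-4}\tau^{2^{j-1}}/T$ for $1\le j\le i+1$. Then $d_1=\tau/(32T)$ and $d_{i+1}\le1/32$. For $1\le j\le i$,
$$d_{j+1}=2^{j+3}Td_j^2\ge2d_j.$$
Define $\lambda$ by $1/\lambda=\sum_{j=0}^i(d_{j+1}-d_j)^{-1}$. This sum is at least $1/d_1$ and at most $1/d_1+\sum_{j\ge1}1/d_j\le3/d_1$, which gives the range of $\lambda$. Finally,
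$$\mathbb E\,\xi^2\le\lambda\sum_{j=1}^i\frac{2d_j^2}{d_{j+1}}=\frac\lambda T\sum_{j=1}^i2^{-j-2}\le\frac{\lambda}{4T}.\qquad∎$$

*Theorem 1.* Apply Lemma 2 with $i=k$ and $\tau=T^{1/2^k}$. Let $v_t=\frac12+\frac t{2T}$, and let the $m_t$ be independent copies of $\xi$. By Lemma 1, the bidder's expected total shortfall is at least $T\lambda$.

The oracle uses the $1$-Lipschitz policy
$$f(v)=\max_t\,(m_t-|v-v_t|)_+.$$
It wins every auction, and its total shortfall is
$$\sum_s(f(v_s)-m_s)\le\sum_t\sum_{s\ne t}\Big(m_t-\frac{|s-t|}{2T}\Big)_+\le\sum_t2Tm_t^2.$$
The expectation of this is at most $T\lambda/2$. So the expected regret is at least $T\lambda/2\ge\tau/192$, and some fixed sequence gives at least this regret. ∎

### B.2 Proofs of Lemmas 3–5

*Lemma 3.* Given an auction, put $x=v$ and $\mu=(v-m)_+/2$. If $f$ is $1$-Lipschitz, then $g(v)=(v-f(v))_+/2$ belongs to $\mathcal G$, and $r(f(v);v,m)\le2\rho(g(x),\mu)$. The bids $\{(v-2s)_+:s\in B\}$ earn at least $2\rho(B,\mu)$. Hence $R_k^{\rm Lip}\le2V_k$.

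Conversely, given a surplus game, put $v=(1+x)/2$ and $m=v-\mu/2$. For $g\in\mathcal G$, let $f(v)=v-g(2v-1)/2$ on $[1/2,1]$, extended as a constant on $[0,1/2]$. This is a $1$-Lipschitz map into $[0,1]$, and it earns $\rho(g(x),\mu)/2$. A bid $b\le v$ corresponds to the action $s=2(v-b)$, which earns twice as much. Hence $V_k\le2R_k^{\rm Lip}$. ∎

*Lemma 4.* Drop the index $t$, and bound $W^*$ from below by the expected reward of the list $\{y,z\}$. If $y\le z$, this reward is $yF(y)+(z-y)F(z)$, so $\Delta(y)\ge W(z-y)/z$. If $y>z$, it is $W+(y-z)F(y)$, so (2) gives $\Delta(y)\ge W-zF(y)\ge W(1-z/y)$. ∎

*Lemma 5.* The reference list has at most $k+1$ elements, and its law is determined before $\mu_t$ is drawn. This proves part 1. The list lies in the window of every visited square, and its smallest element is at most $z_t$. This proves part 2.

For part 3, put
$$g'(x')=\frac{g(\min I+11hx')-\ell_S}{11h}$$
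on $[0,1/11]$, and extend it as a constant. Since $S$ is covered, $g'\in\mathcal G$. In an assigned round that is not a hit, $\rho(y_t,\mu_t)=\phi_t=0$. In a hit,
$$\rho(y_t,\mu_t)\le\ell_S+11h\,\rho(g'(x_t'),\mu_t'),\qquad \phi_t=\ell_S+11h\,\mathbb E_{B'}\rho(B',\mu_t').$$
The guarantee of the inner policy holds for every sequence. Apply it to the realized sequence of hits, padded with rounds having $\mu'=0$, in which nobody earns anything. ∎

### B.3 Proof of Lemma 6

**The good event.** A visited non-root square has a full parent, so $n_S\le2T$. Therefore only squares with $h\ge\omega/(16T)$ can be visited, and we consider only these. Let $\epsilon=2^{-10}$. We apply Lemma 9 with $\eta=10^{-3}$ to four families of sequences.

- **(a)** For each square $S$, let $Y_t=\mathbb 1(t\text{ is a hit of }S)$, with $b=1$.
- **(b)** For each square $S$, each dyadic $I'\subset I$ of length $h/64$, and each multiple $y$ of $h/64$ in $[\ell_S,u_S]$, put $y^+=\min\{y+h/32,u_S\}$. Let
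$$Y_t=\big(y^+\mathbb 1(\mu_t\ge y)-\phi_t\big)\,\mathbb 1(t\text{ visits }S,\ x_t\in I'),\qquad b=3\omega.$$
- **(c)** For each root $S$, let $Y_t=-\phi_t\mathbb 1(t\text{ visits }S)$, with $b=3\omega$.
- **(d)** For each dyadic $I'\subset[0,1)$ of length at least $\epsilon/N$, each multiple $y\in(0,1]$ of $|I'|$, and each union $Z$ of vertical sides $[a,a+h)$ of roots, let $Y_t=\rho(y,\mu_t)\mathbb 1(x_t\in I',\,z_t\in Z)$, with $b=y$.

The roots have $16\log_2N$ distinct vertical sides, so there are $N^{16}$ sets $Z$. In total there are at most $T^C$ sequences. With probability at least $1-1/T$, all of them satisfy
$$\sum_t(Y_t-\mathbb E_tY_t)\le10^{-3}\sum_t\mathbb E_t|Y_t|+Cb\log T,\tag{3}$$
where $C$ does not depend on $C_0$. We work on this event. Note that the squares visited by round $t$ are determined before $\mu_t$ is drawn.

**Part 1.** Write $\ell=\ell_S$, $u=u_S$ and $\beta_t=W_th/\omega$. Split $I$ into $64$ dyadic intervals, and fix one of them, $I'$. Let $y$ be $g(\min I')$ rounded down to a multiple of $h/64$. Since $S$ is covered, $y\in[\ell,u]$ and $g(I')\subset[y,y^+]$. Since $S$ is far, $y\notin(a-h,a+2h)$.

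Consider a round that visits $S$ and has $x_t\in I'$. Then $|y-z_t|\ge h$, so Lemma 4 gives $\Delta_t(y)\ge\beta_t/3$. By (2), $F_t(y)\le2W_t/\omega$. With $Y_t$ as in (b),
$$X_t(g)\le Y_t-\mathbb E_tY_t-\Delta_t(y)+\frac h{32}F_t(y)\le Y_t-\mathbb E_tY_t-\frac34\Delta_t(y).\tag{4}$$

We next bound $\mathbb E_t|Y_t|$. Both terms of $Y_t$ are at most $\psi_t=u\mathbb 1(\mu_t\ge\ell)$. By (2) and Lemma 5,
$$\mathbb E_t\psi_t\le W_t\frac u\ell\le W_t+22\beta_t,\qquad \mathbb E_t\phi_t\ge W_t\frac{\ell}{z_t}\ge W_t-6\beta_t.$$
It follows that
$$\mathbb E_t|Y_t|\le\big(\mathbb E_t\psi_t-yF_t(y)\big)+\big(\mathbb E_t\psi_t-\mathbb E_t\phi_t\big)\le\Delta_t(y)+50\beta_t\le151\,\Delta_t(y).$$
Combining this with (3) and (4), and summing over the $64$ intervals, gives
$$\sum_{t\text{ visits }S}X_t(g)\le-\frac16\sum_{t\text{ visits }S}\beta_t+C\omega\log T.\tag{5}$$

Finally we use that $S$ is full. A round visiting $S$ is a hit of $S$ with conditional probability at most $F_t(\ell)\le2W_t/\omega$. So (3) for family (a) gives
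$$n_S\le\frac4\omega\sum_{t\text{ visits }S}W_t+C\log T.$$
Multiplying by $h$ yields $\Lambda\omega\le4\sum_{t\text{ visits }S}\beta_t+C\omega\log T$. The right side of (5) is therefore at most $\omega(C\log T-\Lambda/24)$, which is negative once $C_0$ is large enough.

**Part 2.** Let $U$ be the set of rounds whose root is not covered. The function $g$ varies by at most $h=\omega/16$ over a root. Hence every $t\in U$ satisfies
$$|y_t-z_t|\ge4h\ge z_t/8.\tag{6}$$

Partition $[0,1)$ into the maximal dyadic intervals $I'$ with
$$|I'|\le\epsilon\,\big(g(\min I')+1/N\big).$$
Each has length at least $\epsilon/N$. Its dyadic parent violates the condition, so $g\le C|I'|$ on $I'$.

Fix such an $I'$. Suppose the horizontal side $I$ of a covered root meets $I'$. Then $g(\min I')\le3\omega$, so $|I'|\le4\epsilon\omega\le|I|$, and thus $I'\subset I$. Consequently the covered roots are the same above every point of $I'$. This means that
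$$U':=\{t\in U:x_t\in I'\}=\{t:x_t\in I',\ z_t\in Z\}$$
for one of the sets $Z$ in (d).

Let $y$ be $g(\min I')$ rounded down to a multiple of $|I'|$. Then $|I'|\le2\epsilon(y+1/N)$, so every $t\in U'$ satisfies
$$y\le y_t\le y+2|I'|\le(1+4\epsilon)y+4\epsilon/N.$$
In particular, $\rho(y_t,\mu_t)\le(1+4\epsilon)\rho(y,\mu_t)+1/N$. Using (6) and $z_t\ge1/N$, we also have either $y\le7z_t/8$ or $y\ge10z_t/9$. Thus $\Delta_t(y)\ge W_t/10$ by Lemma 4. Now (2) and (3) for family (d), which is trivial if $y=0$, give
$$\sum_{t\in U'}\big(\rho(y_t,\mu_t)-W_t^*\big)\le\sum_{t\in U'}\Big(\frac1N-\frac{W_t}{20}\Big)+C|I'|\log T.$$
Summing over the partition,
$$\sum_{t\in U}\big(\rho(y_t,\mu_t)-W_t^*\big)\le-\frac1{20}\sum_{t\in U}W_t+C\log T.\tag{7}$$

For the centering term, Lemma 5 and (2) give $\mathbb E_t\phi_t\le6W_t$. Apply (3) for family (c) to each root that is not covered. There are $256/\omega$ roots at each of the $\log_2N$ scales, so
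$$\sum_{t\in U}(\mathbb E_t\phi_t-\phi_t)\le\frac{6}{1000}\sum_{t\in U}W_t+C\log^2T.$$
Adding this to (7) completes the proof. ∎

### B.4 Proofs of Theorems 5 and 2

*Theorem 5.* By Lemma 5, $X_t(g)\le\rho(y_t,\mu_t)-\phi_t\le1$. The failure event of Lemma 6 therefore contributes at most $1$ to the expectation.

On the good event, fix $g$. The roots that are not covered contribute at most $C\log^2T$. Starting from each covered root, process a covered square $S$ according to its state at the end of the game.

- If $S$ is full and far, stop. The rounds visiting it contribute at most zero, by Lemma 6.
- If $S$ is not full, charge $11hAn_S^\alpha$ for its assigned rounds, by Lemma 5, and stop. No round visits its children.
- If $S$ is full and not far, make the same charge and process its four children. Here $g(I)\subset[a-2h,a+3h]$. This interval lies in the window of each child, so the children are covered.

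Every round is accounted for exactly once.

Fix $\omega$ and $h$, and put $n=\Lambda\omega/h$. At most $12$ squares of side $h$ above a given $I$ are covered, so at most $12/h$ such squares are charged. The roots have $n=16\Lambda$, so over all scales they cost at most $CA\log^2T$.

A charged non-root square has a full parent of capacity $n/2$. Each round is a hit of at most one square, so at most $8T/n$ non-root squares with these parameters are charged. Their total charge is at most
$$11An^\alpha\min\Big\{12,\ \frac{8T\Lambda\omega}{n^2}\Big\}.$$
For fixed $\omega$, the values of $n$ form a geometric progression of ratio $2$. Splitting the sum at $n=\sqrt{T\Lambda\omega}$ bounds it by $C_\alpha A(T\Lambda\omega)^{\alpha/2}$. The sum over $\omega$ is geometric as well. Since $\log^2T\le C_\alpha T^{\alpha/2}$, the theorem follows from (1). ∎

*Theorem 2.* We claim that, for all $n\ge1$,
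$$V_k(n)\le C_k\,n^{1/2^k}(\log 2n)^{3/2-1/2^k}.$$
For $k=1$ this follows from Lemmas 3 and 8. For the induction step, apply Theorem 5 with $\alpha=2^{-k}$ and $A=1+C_k(\log2T)^{3/2-1/2^k}$; the case of a single round is trivial. Lemma 3 then transfers the bound to auctions. ∎

### B.5 Proof of Theorem 3

**The instance.** Let $q=T^{1/n}\ge12n$ and $i=\lfloor\log_2n\rfloor$. Take $\xi$ and $\lambda$ from Lemma 2 with $\tau=q/(3n)$, which lies in $[4,T^{1/2^i}]$.

Put $e_0=0$ and $e_j=q^{j-n}/(32n)$ for $1\le j\le n$. Let $\zeta$ equal $e_j$ with probability $\lambda'/(e_{j+1}-e_j)$ for $0\le j<n$, where $\lambda'$ is the normalizing constant. As in Lemma 2, $e_1/3\le\lambda'\le e_1=q/(32nT)$. Hence
$$\lambda'\ge\lambda,\qquad \mathbb E\,\zeta=\frac{\lambda'(n-1)}{q-1}\le\frac1{24T}.$$

Let $L_0=0$ and $v_1=3/4$. Call round $t$ *active* if $L_{t-1}\le1/8$. An active round is *low* or *high* according to a fair coin, and it uses fresh independent copies $\zeta_t,\xi_t$.

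- In a low round, $m_t=L_t=L_{t-1}+\zeta_t$ and $v_{t+1}=v_t+2^{-t-3}$.
- In a high round, $m_t=H_t+\xi_t$ with $H_t=\frac12-\frac t{4T}$, while $L_t=L_{t-1}$ and $v_{t+1}=v_t-2^{-t-3}$.

From the first inactive round onward, use $(v_t,m_t)=(0,1)$ instead. By Markov's inequality, all rounds are active with probability at least $2/3$. The expected number $\bar T$ of active rounds is therefore at least $2T/3$.

**The bidder.** In an active round $v_t\in[5/8,7/8]$. The $n$ intervals $L_{t-1}+[e_j,e_{j+1})$ and the $i+1$ intervals $H_t+[d_j,d_{j+1})$ are disjoint and lie in $[0,v_t]$. Since $n+i+1>k$, Lemma 1 applies conditionally on the past, with parameter $\lambda/2$. The bidder's expected total shortfall is at least $\bar T\lambda/2$.

**The oracle.** After a low round all later active values are larger, and after a high round they are all smaller. So in order of increasing value, the low rounds come first, in time order, followed by the high rounds in reverse time order. Hence there is a nondecreasing $f$ with $f(0)=0$ and
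$$f(v_s)=m_s\quad(s\text{ low}),\qquad f(v_s)=\max\{m_t:t\ge s,\ t\text{ high}\}\quad(s\text{ high}).$$
It wins every active round, and its total shortfall is at most
$$\sum_{t\text{ high}}\ \sum_{s<t}\Big(\xi_t-\frac{t-s}{4T}\Big)_+\le\sum_{t\text{ high}}2T\xi_t^2.$$
This has expectation at most $\bar T\lambda/4$. The expected regret is thus at least
$$\frac{\bar T\lambda}4\ge\frac{\tau}{576}=\frac{q}{1728\,n}.\qquad∎$$

### B.6 Proofs of Lemma 7 and Theorem 4

*Lemma 7.* Let $c=\lceil f(v_t)\rceil_\varepsilon$ and $s=\sigma_f^\varepsilon(c)\le t$. If $v_s\le v_t$, then $c$ belongs to the first set in the definition of $P_t$. Since $f$ is nondecreasing, no element of that set exceeds $c$. The case $v_s\ge v_t$ is symmetric. ∎

Below we write $r_t(B)=r(B;v_t,m_t)$. We repeatedly use the fact that raising a bid by at most $\varepsilon$ lowers the reward of a list by at most $\varepsilon$.

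**Two bids.** Let $M=\lceil\log_2\sqrt{T/\log T}\,\rceil$. Consider the tree of depth $M$ whose nodes at depth $j$ are the sequences $(\sigma_1,\dots,\sigma_j)$ in which each $\sigma_l$ is a $2^{-l}$-sketch. At time $t$ the root has the list $\{0,1\}$. The list of a node at depth $j\ge1$ consists of those $b\in P_t(\sigma_j)$ for which $\lceil b\rceil_{2^{1-j}}$ belongs to its parent's list.

A leaf plays its own list. An internal node runs exponential weighting over its children, scored by their expected rewards, and one further expert who plays the node's own list. The bidder follows the root.

Consider a node at depth $j$. Every bid of a descendant rounds up to a bid in this node's list, so the further expert is $2^{-j}$-good. The number $K$ of experts satisfies $\log K\le C2^j\log T$. By Lemma 8, the node has regret at most $C(\sqrt{T\log T}+2^j\log^2T)$ against each child.

Now follow the path $\sigma_j=\sigma_f^{2^{-j}}$. By Lemma 7 and induction on $j$, the list at depth $j$ contains $\lceil f(v_t)\rceil_{2^{-j}}$. The regret against $f$ is therefore at most
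$$T2^{-M}+C\sum_{j<M}\big(\sqrt{T\log T}+2^j\log^2T\big)\le C\sqrt T\log^{3/2}T.$$

**Many bids.** The bound is trivial for $k<6$. Otherwise put
$$n=\lfloor k/6\rfloor,\qquad q=\max\{3,\lceil T^{1/(n+1)}\rceil\},\qquad \varepsilon_j=q^{-j}.$$
At each resolution we use the idea from [BGI+23] that the best of several samples can pay for a large learning rate. For $j\in[n]$, define
$$\chi_j(d)=\min\{(d-2\varepsilon_j)_+,\ 3\varepsilon_{j-1}-3\varepsilon_j\},\qquad \eta_j=\frac1{15\varepsilon_{j-1}}.$$

Level $j$ keeps a weight for each $\varepsilon_j$-sketch, initially $1$. In round $t$ it samples three sketches independently in proportion to the weights, and it lets $B_{t,j}$ be the union of their lists. The bidder submits $B_t=\bigcup_jB_{t,j}$, which has at most $k$ elements. For a sketch $\sigma$, define
$$D_{t,j}(\sigma)=r_t(P_t(\sigma))-r_t(B_{t,j}),\qquad p_{t,j}^\pm(\sigma)=\mathbb E\,\chi_j(\pm D_{t,j}(\sigma)),$$
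where the expectation is over the three samples. The weight of $\sigma$ is then multiplied by $1+\eta_j(p_{t,j}^+(\sigma)-p_{t,j}^-(\sigma)/3)$. In particular, the weights are deterministic.

The total weight never increases. To see this, take four independent samples and compare each with the best of the other three. Let $\gamma\ge0$ be the gap between the two largest rewards. One comparison gives $\gamma$, and the other three give at most $-\gamma$. By symmetry, the weighted mean of $p^+_{t,j}$ is at most one third of that of $p^-_{t,j}$.

We have $\eta_jp^\pm_{t,j}\le1/5$, and $\log(1+x)\ge x-|x|/5$ for $|x|\le1/5$. So the logarithm of the update factor is at least $\frac45\eta_j(p^+_{t,j}-p^-_{t,j}/2)$. No weight exceeds the initial total, and hence every $\sigma$ satisfies
$$\sum_t\Big(p_{t,j}^+(\sigma)-\frac12p_{t,j}^-(\sigma)\Big)\le\frac{5}{4\eta_j}\Big(\frac1{\varepsilon_j}+1\Big)\log(T+1)\le Cq\log T.\tag{8}$$

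Fix $f$ and $t$. Let $d=r_t(\{f(v_t)\})-r_t(B_t)$ and $D_j=D_{t,j}(\sigma_f^{\varepsilon_j})$. Lemma 7 gives $D_j\ge d-\varepsilon_j$, and therefore
$$\chi_j(D_j)\ge\big|[0,d_+]\cap[3\varepsilon_j,3\varepsilon_{j-1})\big|,\qquad \chi_j(-D_j)\le\big|[0,(-d)_+]\cap[\varepsilon_j,3\varepsilon_{j-1})\big|.$$
The intervals $[3\varepsilon_j,3\varepsilon_{j-1})$ partition $[3\varepsilon_n,3)$. Since $q\ge3$, no point lies in more than two of the intervals $[\varepsilon_j,3\varepsilon_{j-1})$. It follows that
$$d\le3\varepsilon_n+\sum_{j=1}^n\Big(\chi_j(D_j)-\frac12\chi_j(-D_j)\Big).$$
Take expectations, sum over $t$, and apply (8). Since $n+1>k/6$, the regret is at most
$$3Tq^{-n}+Cnq\log T\le Ck\,T^{6/k}\log T.\qquad∎$$
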